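# When Does the Distributionally Robust MLE Dominate the MLE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributionally robust maximum likelihood estimator of Nguyen, Zhang, Blanchet and Georghiou. We ask whether a radius fixed in advance can make it more accurate than the MLE at *every* true parameter. The answer is governed by one number, the maximal varentropy $\nu$ of the response family. For log-concave responses we prove an exact finite-sample dichotomy. If $\nu<\infty$, the estimator built on a joint Kullback-Leibler ball beats the MLE at every parameter, for every design of large enough dimension and every sample size. If $\nu=\infty$, no radius achieves this on a replicated design with an intercept. For general responses the dichotomy holds at second order, and the critical radius for $d$ coefficients and $N$ samples is $(2+o(1))d^2/(\nu N^2)$ as $d$ grows. In particular, the joint ball improves every logistic regression with at least two coefficients, whereas the recommended cellwise ambiguity set improves none of them uniformly.

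## 1 Introduction

We consider the generalized linear model
$$
Y\mid X=x\ \sim\ f(\cdot\mid w_0^\top x),\qquad f(y\mid\theta)=h(y)\exp\big(\langle\theta,T(y)\rangle-\Psi(\theta)\big).
$$
Here $x\in\mathbb R^n$, and the unknown weight $w_0\in\mathbb R^{n\times p}$ has $d=np$ entries. We assume that the natural parameter space $\Theta\subseteq\mathbb R^p$ is open, that $\nabla^2\Psi\succ0$, and that $0$ lies in the closure of $\Theta$. Given $N$ observations, the maximum likelihood estimator (MLE) $\hat w$ minimizes the sample average of
$$
\ell(x,y,w)=\Psi(w^\top x)-\langle T(y),w^\top x\rangle .
$$

Nguyen, Zhang, Blanchet and Georghiou [1] minimize instead the worst expected loss over a Kullback-Leibler (KL) neighborhood of the fitted model. They prove tractability and consistency, and they report gains over the MLE once the radii are tuned to the problem at hand. Their estimator shrinks toward the origin, so it can be expected to gain when $w_0$ is small. We ask whether it can gain everywhere.

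Existing comparisons between distributionally robust optimization (DRO) and empirical optimization are mostly asymptotic and concern one distribution at a time. Without side information, no first-order improvement is possible [4, 5]. A second-order improvement is possible, but its sign and the radius that produces it depend on the unknown distribution [2, 3]. For estimating a mean, a robust estimator improves on the sample average under a kurtosis condition [6].

Uniform improvement is the subject of the Stein phenomenon [7]. Its classical extensions to exponential families treat independent coordinates with separate parameters [8, 9]. Those arguments integrate by parts coordinatewise, and they do not cover a regression MLE, which has no closed form. Second-order admissibility in logistic models was studied in [10]. Shrinking all coefficients by a common factor is an established practice [11, 12], supported for Gaussian covariates by the overconfidence of the logistic MLE [13]. We know of no earlier theorem giving exact domination in a general class of non-Gaussian regression models with an arbitrary design.

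**Contributions.** Our results can be summarized as follows.

- We solve the robust problem over the joint KL ball, which [1] sets aside as potentially too conservative. The solution is a scalar multiple of the MLE.
- For log-concave responses we show that exact finite-sample domination is decided by whether the varentropy of the family is bounded. This is our main result. Its positive half holds for every design of large enough dimension and needs no asymptotics.
- For arbitrary responses we locate the critical radius at second order. We also show that, for scalar responses, the ambiguity set recommended in [1] fails to dominate on every design.

**Technical notations.** The covariate takes values $x_1,\dots,x_C$ that span $\mathbb R^n$. The value $x_c$ occurs $N_c$ times, and $\hat p_c=N_c/N$. The weight ranges over $\mathcal W=\{w:w^\top x_c\in\Theta\ \forall c\}$. The design has an *intercept* if some $\iota\in\mathbb R^n$ satisfies $\iota^\top x_c=1$ for all $c$. We write $\mathrm{KL}(\theta\|\theta')$ for the divergence from $f(\cdot|\theta)$ to $f(\cdot|\theta')$, and $\|\zeta\|_\theta^2=\langle\zeta,\nabla^2\Psi(\theta)\zeta\rangle$. The symbols $\mathbb E_q$ and $\mathrm{Var}_q$ refer to an index $c$ drawn from a probability vector $q$. Proofs are given in the appendix.

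## 2 Parametric Ambiguity Sets and Varentropy

We use the nominal distribution from the Poisson experiments of [1],
$$
\hat{\mathbb P}=\sum_c\hat p_c\,\delta_{x_c}\otimes f(\cdot\mid\hat\theta_c),\qquad \hat\theta_c=\hat w^\top x_c .
$$
Two sets of distributions $\mathbb Q=\sum_c q_c\,\delta_{x_c}\otimes f(\cdot\mid\theta_c)$ are defined in [1].

- The *joint ball* $\mathcal B_\varepsilon$ requires $\mathrm{KL}(\mathbb Q\|\hat{\mathbb P})\le\varepsilon$.
- The *cellwise set* $\mathbb B_{\varepsilon,\rho}\subseteq\mathcal B_\varepsilon$ requires $\mathrm{KL}(\theta_c\|\hat\theta_c)\le\rho_c$ for all $c$, and $\mathrm{KL}(q\|\hat p)+\mathbb E_q\rho_c\le\varepsilon$.

The robust estimator $w^\star$ minimizes $\sup_{\mathbb Q}\mathbb E_{\mathbb Q}[\ell(X,Y,w)]$ over $\mathcal W$. Unless stated otherwise, the supremum is over $\mathcal B_\varepsilon$ with $\varepsilon>0$. As in [1], accuracy is measured by the out-of-sample divergence
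$$
D(w)=\sum_c\pi_c\,\mathrm{KL}(w_0^\top x_c\,\|\,w^\top x_c),
$$
where $\pi$ is the law of the test covariate.

**Definition 2.1 (Maximal varentropy).** For $\theta\in\Theta$, let
$$
H(\theta)=\Psi(\theta)-\langle\theta,\nabla\Psi(\theta)\rangle,\qquad v(\theta)=\|\theta\|_\theta^2,\qquad \nu=\sup_{\theta\in\Theta}v(\theta).
$$

Thus $H(\theta)$ and $v(\theta)$ are the mean and the variance of $-\log(f(Y|\theta)/h(Y))$ under $f(\cdot|\theta)$. In the language of interior point methods, $\nu$ is the barrier parameter of the conjugate of $\Psi$ [17, 18].

## 3 Closed-Form Reformulation

Fix $w\in\mathcal W$ and put $\theta_c=w^\top x_c$. For $s\in(0,1]$, define
$$
g_c=\frac{\Psi(s\theta_c)}s-\Psi(\theta_c),\qquad q_c=\frac{\hat p_ce^{g_c}}{\sum_{c'}\hat p_{c'}e^{g_{c'}}},\qquad k_c=\mathrm{KL}(s\theta_c\|\theta_c).
$$
Then set
$$
\mathcal E(s,w)=\mathrm{KL}(q\|\hat p)+\mathbb E_qk_c,\qquad s(w)=\inf\{s\in(0,1]:\mathcal E(s,w)\le\varepsilon\}.
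$$

**Theorem 3.1 (The robust MLE is a tempered MLE).** The robust estimator is unique and equals $w^\star=s(\hat w)\,\hat w$. Moreover,
$$
-\partial_s\mathcal E(s,w)=(1-s)\,\omega(s,w),\qquad \omega(s,w)=s^{-2}\,\mathbb E_q\,v(s\theta_c)+s^{-3}\,\mathrm{Var}_q\,H(s\theta_c).\tag{1}
$$

The proof combines the duality between robust prediction and maximum entropy [14] with a tilting familiar from source coding [16]. A related variational description of temperature scaling appears in [15]. The form of the solution is therefore not surprising. The difficulty lies in the factor $s(\hat w)$, which is an implicit function of the data.

## 4 Theoretical Analysis

### 4.1 Exact domination

In this subsection the design is fixed and $\pi=\hat p$. We call the family *log-concave* if $T(Y)$ has a log-concave Lebesgue density on $\mathbb R^p$. The MLE then exists almost surely, because its sufficient statistic has a density and so avoids the boundary of its convex support.

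**Theorem 4.1 (Finite-sample dichotomy).** Suppose that the family is log-concave.

(i) Let $\nu<\infty$. There are $\kappa>0$ and $d_0$, depending only on $\nu$ and $p$, with the following property. For every sample size, every design with $d\ge d_0$, and every radius
$$
0<\varepsilon\le\kappa\min\Big\{\min_c\hat p_c,\ \frac{d^2}{N^2}\Big\},
$$
we have
$$
\mathbb E\big[D(w^\star)-D(\hat w)\big]<0\qquad\text{for all }w_0\in\mathcal W.
$$

(ii) Let $\nu=\infty$. Suppose that the design has an intercept and that $N_c\ge 8p+9$ for all $c$. Then for every $\varepsilon>0$ there is $w_0\in\mathcal W$ with $\mathbb E D(w^\star)>\mathbb E D(\hat w)$.

Part (i) places no restriction on the signal strength, the leverages or the conditioning of the design, and it allows $n=N$. The expectation is well defined in $[-\infty,0)$. The MLE is therefore inadmissible whenever its risk is finite, which holds for instance if all $N_c\ge 8p+9$.

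The proof of (i) replaces integration by parts with two geometric facts. The function $w\mapsto\sqrt\varepsilon/(1-s(w))$ is Lipschitz in the Fisher metric, uniformly over designs. In addition, the MLE overfits by at least order $d/N$ with constant probability, which we deduce from the slicing theorem.

### 4.2 The critical radius

We now allow any response family and draw the covariates i.i.d. from a fixed $\pi$ with positive entries. For discrete responses the MLE may fail to exist, so we compare the estimators through
$$
\Delta_N(w_0)=\mathbb E\big[(D(w^\star)-D(\hat w))\,\mathbf 1_{\Omega_N}\big].
$$
Here $\Omega_N$ is the event that $\hat w$ exists and $(\hat p,\hat w)$ lies in a sufficiently small fixed neighborhood of $(\pi,w_0)$. Its complement has exponentially small probability.

If $w_0=0$, convexity of $D$ gives $D(w^\star)\le D(\hat w)$ on every sample. For $w_0\neq 0$, put
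$$
V=\mathbb E_\pi v(w_0^\top x_c),\qquad \omega=V+\mathrm{Var}_\pi H(w_0^\top x_c),
$$
and let $\dot\omega$ be the derivative of $\omega$ along $r\mapsto rw_0$ at $r=1$.

**Proposition 4.2 (Risk expansion).** If $w_0\ne0$ and $\varepsilon=\varepsilon_N\to0$, then
$$
\Delta_N(w_0)=\varepsilon\,\frac V\omega-\frac{\sqrt{2\varepsilon}}{N\sqrt\omega}\Big(d-\frac{\dot\omega}{2\omega}\Big)+o\Big(\varepsilon+\frac{\sqrt\varepsilon}N\Big).\tag{2}
$$

Expansions of this type are known for other DRO models [2, 3]. Formula (2) shows that a vanishing radius with $N^2\varepsilon\to\infty$ loses at every $w_0\ne0$. At the scale $N^{-2}$, its sign can be controlled on all of $\mathcal W$.

**Theorem 4.3 (Critical radius).** Let $\varepsilon=a/N^2$ with $a>0$.

(i) If $\sqrt{a\nu/2}<d-1-\nu/2$, then $\lim N^2\Delta_N(w_0)<0$ for every design and every $w_0\ne0$.

(ii) If $\sqrt{a\nu/2}>d$ and the design has an intercept, then $\lim N^2\Delta_N(w_0)>0$ for some $w_0$.

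For finite $\nu$ the two bounds agree up to a factor $1+O(1/d)$, and they match the order $d^2/N^2$ in Theorem 4.1. For infinite $\nu$, part (ii) applies to every $a>0$.

The rule proposed in [1] for the cellwise set is $\rho_c\propto 1/N_c$. The next result shows that rescaling this rule does not produce domination.

**Proposition 4.4 (The cellwise set does not dominate).** Let $p=1$ and $0\in\Theta$, and define $w^\star$ through $\mathbb B_{\varepsilon,\rho}$. Take $\rho_c=a_N/N_c$, where $a_N/N\to0$ and $\liminf Na_N>0$. Let $\varepsilon$ lie between $\mathbb E_{\hat p}\rho_c$ and a fixed multiple of it. Then for every design there is $w_0$ with $\liminf N^2\Delta_N(w_0)>0$.

## 5 Examples

### 5.1 Continuous responses

For gamma regression with shape $\alpha\ge1$ and canonical link, $v\equiv\alpha$, so Theorem 4.1(i) applies. It also applies to the exponential tilts of the uniform law on any convex body in $\mathbb R^p$, where $\nu\le p$ by the varentropy bound for log-concave densities [23].

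For Gaussian regression with unit variance, $v(\theta)=\theta^2$, so Theorem 4.1(ii) applies. This model also shows that the intercept assumption in Theorem 4.3(ii) cannot simply be dropped. We have $\omega=V+U$ with $U=\frac14\mathrm{Var}_\pi[(w_0^\top x_c)^2]$, and hence $\dot\omega=2V+4U<4\omega$. Suppose that $|w^\top x_c|$ is nonconstant in $c$ for every $w\neq0$. By compactness, $U\ge\beta^2V^2$ for some $\beta>0$. Then (2) gives an improvement at every $w_0$ when $d\ge3$ and $a\le2\beta^2(d-2)^2$. Reweighting the covariates thus reproduces the James–Stein threshold.

### 5.2 Count responses

The Poisson family has $v(\theta)=\theta^2e^\theta$, so $\nu=\infty$. With an intercept, no radius $a/N^2$ dominates. The negative binomial family $\Psi(\theta)=-\alpha\log(1-e^\theta)$ has $v(\theta)=\alpha(\theta/2)^2/\sinh^2(\theta/2)$, so $\nu=\alpha$. Theorem 4.3(i) then applies, for small enough $a$, once $d>1+\alpha/2$.

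### 5.3 Logistic regression

The Bernoulli family has $\nu=\max_t(t/\cosh t)^2\approx0.4392<4/9$. Since $0\le H\le\log2$, we also have $\omega\le\nu+(\log2)^2/4<9/16$. Taking $\varepsilon=d^2/(2N^2)$ in the bound (11) below gives
$$
\lim_{N\to\infty}N^2\Delta_N(w_0)\le-\frac{d(8d-15)}9
$$
for every design with $d\ge2$ and every $w_0\neq0$. This radius needs no tuning. Proposition 4.4 applies to the same models, so the two ambiguity sets behave in opposite ways.

For softmax regression with $p+1\ge3$ classes, $\nu\le1+\frac14\log^2p$ by [24]. Hence $d\geq p>1+\nu/2$, and every design admits a dominating radius.

**Remark 5.1 (Scope).** Theorem 4.1 conditions on the design, and we have not optimized its constants. For discrete responses we prove only the second-order statements. Finally, the loss of [1] omits $-\log h(y)$. This does not affect the MLE, but it makes both $w^\star$ and $\nu$ depend on the choice of $h$.

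## Appendix

Appendix A proves the reformulation. Appendices B and C prove the finite-sample and the second-order results, respectively.

## A Proofs of Section 3

*Proof of Theorem 3.1.* Let $\psi_c(r)=\Psi(r\theta_c)$, and define
$$
\mathbb P_w=\sum_c\hat p_c\,\delta_{x_c}\otimes f(\cdot|\theta_c),\qquad \mathbb Q_s=\sum_cq_c\,\delta_{x_c}\otimes f(\cdot|s\theta_c).
$$
By the chain rule, $\mathrm{KL}(\mathbb Q_s\|\mathbb P_w)=\mathcal E(s,w)$. With $t=1/s-1$ and $G(t)=\log\sum_c\hat p_ce^{g_c}$, direct substitution gives
$$
\log\frac{d\mathbb Q_s}{d\mathbb P_w}(x,y)=t\,\ell(x,y,sw)-G(t).\tag{3}
$$
We have $dg_c/dt=H(s\theta_c)$ and $dH(s\theta_c)/dt=s\,v(s\theta_c)$. Therefore $G'=\mathbb E_qH(s\theta_c)$ and $G''=s^3\omega(s,w)$. By (3), $\mathcal E=tG'-G$, and differentiating yields (1).

Now take $w=\hat w$ and $s=s(\hat w)$. Suppose first that $s>0$, so that $\mathcal E(s,\hat w)=\varepsilon$ and $t>0$. For $\mathbb Q\in\mathcal B_\varepsilon$, the inequality $\mathrm{KL}(\mathbb Q\|\mathbb Q_s)\ge0$ and (3) give
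$$
t\,\mathbb E_{\mathbb Q}\ell(X,Y,s\hat w)\le\varepsilon+G(t)=t\,\mathbb E_{\mathbb Q_s}\ell(X,Y,s\hat w).
$$
On the other hand, $s\hat w$ is the true weight of $\mathbb Q_s$, so it uniquely minimizes $\mathbb E_{\mathbb Q_s}\ell(X,Y,\cdot)$. Thus $(s\hat w,\mathbb Q_s)$ is a saddle point, and the robust minimizer is unique.

If $0\notin\Theta$, then $\psi_c(r)\to\infty$ and hence $\psi_c'(r)\to-\infty$ as $r\downarrow0$. Consequently $k_c=\int_s^1(1-r)\psi_c''(r)\,dr\to\infty$ as $s\downarrow0$, which forces $s(\hat w)>0$. So $s(\hat w)=0$ implies $0\in\Theta$. In that case $\mathbb Q_s$ converges as $s\downarrow 0$ to some $\mathbb Q_0\in\mathcal B_\varepsilon$ with positive cell weights and conditionals $f(\cdot|0)$. Since $\ell(\cdot,\cdot,0)$ is constant, $(0,\mathbb Q_0)$ is a saddle point. ∎

## B Proofs of Section 4.1

### B.1 Preliminaries

A centered real log-concave variable satisfies $|\mathbb EZ^3|\le2(\mathbb EZ^2)^{3/2}$ [17, Lemma 2]. Hence $\Psi$ is self-concordant and has the following standard properties [18].

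- **(S1)** $|\nabla^3\Psi(\theta)[\zeta_1,\zeta_2,\zeta_3]|\le2\|\zeta_1\|_\theta\|\zeta_2\|_\theta\|\zeta_3\|_\theta$.
- **(S2)** If $\|\zeta\|_\theta\le1/2$, then $\theta+\zeta\in\Theta$, and the norms $\|\cdot\|_{\theta+\zeta}$ and $\|\cdot\|_\theta$ agree within a factor $2$.
- **(S3)** For $\zeta\neq0$, the function $t\mapsto1/\|\zeta\|_{\theta+t\zeta}$ is $1$-Lipschitz.

Integrating (S3) gives, with $r=\|\zeta\|_\theta$,
$$
\begin{aligned}
\mathrm{KL}(\theta\|\theta+\zeta)&\ge\gamma_+(r):=r-\log(1+r),\\
\mathrm{KL}(\theta+\zeta\|\theta)&\ge\gamma_-(r):=\log(1+r)-\frac r{1+r}.
\end{aligned}\tag{4}
$$
Both $\gamma_+$ and $\gamma_-$ increase to infinity.

If $\nu<\infty$, then $\Theta$ is a cone, for any family. Indeed, $r\mapsto\Psi(r\theta)$ has second derivative at most $\nu/r^2$, so it cannot diverge at a finite $r>1$.

Let $\|u\|_w^2=\sum_c\hat p_c\|u^\top x_c\|_{w^\top x_c}^2$ and $V(w)=\|w\|_w^2$. Write $\theta_{0c}=w_0^\top x_c$, let $c(i)$ be the cell of observation $i$, and define
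$$
S=\frac1N\sum_ix_{c(i)}\big(T(y_i)-\nabla\Psi(\theta_{0c(i)})\big)^\top,\qquad J=\langle S,\hat w-w_0\rangle,\qquad \xi=\langle S,w_0\rangle .
$$
Then $\mathbb E\xi=0$ and $\mathbb E\xi^2=V(w_0)/N$. The likelihood equation reads $\nabla D(\hat w)=S$, so
$$
J=\int_0^1\|\hat w-w_0\|^2_{w_0+t(\hat w-w_0)}\,dt=D(\hat w)+\sum_c\hat p_c\,\mathrm{KL}(\hat\theta_c\|\theta_{0c}).
$$
Put $\delta=1-s(\hat w)$ and $B=\sum_c\hat p_c\,\mathrm{KL}(\hat\theta_c\|(1-\delta)\hat\theta_c)$. Expanding $D$ around $\hat w$ gives the exact identity
$$
D(w^\star)-D(\hat w)=B-\delta\,(J+\xi).\tag{5}
$$

Finally, let $\Sigma_c=\nabla^2\Psi(\theta_{0c})$ and $\eta_i=\Sigma_{c(i)}^{-1/2}(T(y_i)-\nabla\Psi(\theta_{0c(i)}))$. These vectors are independent, isotropic and log-concave. Let $\Lambda_i$ be the cumulant generating function of $\eta_i$, and let
$$
F=\big\{(\Sigma_{c(i)}^{1/2}u^\top x_{c(i)})_{i\le N}:u\in\mathbb R^{n\times p}\big\},
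$$
a $d$-dimensional subspace of $\mathbb R^{Np}$. Maximizing the log-likelihood ratio gives
$$
NJ\ \ge\ \sum_cN_c\,\mathrm{KL}(\hat\theta_c\|\theta_{0c})=\sup_{z\in F}\sum_i\big(\langle\eta_i,z_i\rangle-\Lambda_i(z_i)\big).\tag{6}
$$

The next two lemmas bound the supremum in (6), which is a Cramér transform. Closely related moment estimates for Cramér transforms appear in [22]. We prove the versions that we need.

**Lemma B.1 (The MLE overfits).** There is $\alpha=\alpha(p)>0$ such that $\mathbb P(NJ\ge\alpha^2d)\ge1/2$ for every design and every $w_0$.

*Proof.* Fix an isometry $U:F\to\mathbb R^d$ and let
$$
\mathcal K=\{z\in F:\|z\|_\infty\le1,\ \|Uz\|_\infty\le1\}.
$$
The map $z\mapsto(z,Uz)$ multiplies lengths by $\sqrt2$ and sends $\mathcal K$ onto a central section of $[-1,1]^{Np+d}$. Every $d$-dimensional central section of this cube has volume at least $2^d$ [19], so $\mathrm{vol}(\mathcal K)\ge1$. By the Blaschke–Santaló inequality, the polar of $\mathcal K$ in $F$ satisfies $\mathrm{vol}(\mathcal K^\circ)\le(2\pi e/d)^d$.

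Let $\alpha\le1/(2\sqrt p)$. For $z\in\alpha\mathcal K$, (S2) gives $\sum_i\Lambda_i(z_i)\le2|z|^2\le2\alpha^2d$. By (6), the event $NJ\le\alpha^2d$ therefore forces the projection of $\eta$ onto $F$ to lie in $3\alpha d\,\mathcal K^\circ$.

This projection is isotropic and log-concave. By the slicing theorem [20], its density is at most $A_0^d$ for a universal constant $A_0$. The event thus has probability at most $(6\pi eA_0\alpha)^d$, which is at most $1/2$ for small $\alpha$. ∎

**Lemma B.2 (Uniform moments).** Let
$$
M=\max_c\max_{0\le t\le1}\|\hat\theta_c-\theta_{0c}\|_{\theta_{0c}+t(\hat\theta_c-\theta_{0c})},
$$
so that $D(\hat w)\le J\le M^2$. If all $N_c\ge8p+9$, then $\sup_{w_0}\mathbb EM^4<\infty$.

*Proof.* Suppose that the maximum is attained at $(c,t_*)$. By (S3),
$$
\mathrm{KL}(\hat\theta_c\|\theta_{0c})\ge\int_0^1\frac{tM^2\,dt}{(1+M|t-t_*|)^2}\ge\gamma_-(M)\ge\log M-1 .
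$$
The middle inequality holds because each set $\{t\in[0,1]:|t-t_*|\le r\}$ is an interval of length at least $\min(r,1)$, so the integral is smallest when $t_*=0$. Writing $\Lambda_i^*$ for the conjugate of $\Lambda_i$, (6) now gives
$$
M^4\le\exp\Big(4+\frac4{8p+9}\sum_i\Lambda_i^*(\eta_i)\Big).
$$

It remains to bound the tail of $\Lambda_i^*(\eta_i)$. In the rest of this proof, constants depend only on $p$. The density $f_i$ of $\eta_i$ satisfies $f_i(y)\le Ae^{-|y|/A}$ [21, Theorem 2]. For $b\ge1$, the convex set $\mathcal L=\{f_i\ge e^{-b}\}$ therefore has diameter $O(b)$, and
$$
\mathbb P(\eta_i\notin\mathcal L)\le e^{-b/2}\int\sqrt{f_i}=O(e^{-b/2}).
$$
The points of $\mathcal L$ within distance $e^{-b}$ of its boundary have volume $O(b^{p-1}e^{-b})$. At any other $y\in\mathcal L$, integrating over the ball of radius $e^{-b}$ around $y$ gives
$$
\Lambda_i(z)\ge\langle z,y\rangle-(p+1)b-O(1)\qquad\text{for all }z.
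$$
Hence $\Lambda_i^*(\eta_i)\le(p+1)b+O(1)$ outside an event of probability $O(e^{-b/2})$. Since $4/(8p+9)<1/(2p+2)$, independence completes the proof. ∎

### B.2 Bounded varentropy

In this subsection $\nu<\infty$ and $\varepsilon\le\kappa\min_c\hat p_c$ with $\kappa$ small. The constants $A$ and $L$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\nu$ and $p$. Define
$$
R(w)=\frac{\sqrt\varepsilon}{1-s(w)} .
$$

**Lemma B.3 (Regularity of the shrinkage factor).** For all $w$ we have $\sqrt{V(w)}\lesssim R(w)$. Moreover, $B\lesssim\varepsilon/(1+R(\hat w))$, and $|R(\hat w)-R(w_0)|\le L\sqrt J$ for some $L\ge1$.

*Proof. Step 1: local comparisons.* Fix $w$ and $s\in(0,1)$ with $\mathcal E(s,w)\le\varepsilon$. Write $\tau=1-s$ and $v_c=v(\theta_c)$.

We have $\mathrm{KL}(q\|\hat p)=\sum_c\hat p_c(r_c\log r_c-r_c+1)$ with $r_c=q_c/\hat p_c$, and each term is nonnegative. For small $\kappa$ this gives $r_c\in[1/2,2]$, and then $k_c\le2\kappa\le 1$. By (4), $\tau\sqrt{v_c}\le1/2$ for small $\kappa$. By (S2), all local norms along the segment $[s\theta_c,\theta_c]$ are comparable, so
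$$
k_c\asymp\mathrm{KL}(\theta_c\|s\theta_c)\asymp\tau^2v_c\asymp\tau^2s^{-2}v(s\theta_c).\tag{7}
$$
Hence $\tau^2V(w)\lesssim\varepsilon$. Letting $s\downarrow s(w)$ proves the first claim. It also gives $B\lesssim\varepsilon V(\hat w)/R(\hat w)^2$. Since $V\le\nu$ and $V\lesssim R^2$, the second claim follows.

*Step 2: the derivative in $s$.* Suppose that $s=s(w)>0$, so that $\mathcal E(s,w)=\varepsilon$. The $g_c$ differ from one another by at most $\log4$, so
$$
\mathrm{KL}(q\|\hat p)=\log\mathbb E_qe^{-(g_c-\mathbb E_qg_c)}\lesssim\mathrm{Var}_q\,g_c .
$$
Also $g_c=(\tau/s)H(s\theta_c)-k_c$ and $k_c^2\le k_c$. Using (7) and (1), we obtain
$$
\varepsilon\lesssim\tau^2s^{-2}\,\mathrm{Var}_qH(s\theta_c)+\mathbb E_qk_c\lesssim\tau^2\omega(s,w)=\tau\,|\partial_s\mathcal E|.\tag{8}
$$

*Step 3: the derivative in $w$.* Let $\partial$ denote the derivative in a direction $u$ at fixed $s$, and put $\zeta_c=u^\top x_c$. Then
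$$
|\partial g_c|=\big|\langle\nabla\Psi(s\theta_c)-\nabla\Psi(\theta_c),\zeta_c\rangle\big|\lesssim\tau\sqrt{v_c}\,\|\zeta_c\|_{\theta_c}\lesssim\tau\|\zeta_c\|_{\theta_c}.
$$
Differentiating $k_c=\int_s^1(1-r)\|\theta_c\|^2_{r\theta_c}\,dr$ and using (S1) and (7) gives
$$
|\partial k_c|\lesssim\tau^2(v_c+\sqrt{v_c})\,\|\zeta_c\|_{\theta_c}\lesssim\tau\sqrt{k_c}\,\|\zeta_c\|_{\theta_c}.
$$
Now
$$
\partial\mathcal E=\mathrm{Cov}_q(\log r_c+k_c,\ \partial g_c)+\mathbb E_q\,\partial k_c .
$$
Because $r_c\in[1/2,2]$, we have $\mathbb E_q\log^2r_c\lesssim\mathrm{KL}(q\|\hat p)\le\varepsilon$. We also have $\mathbb E_qk_c^2\le\mathbb E_qk_c\le\varepsilon$. Cauchy–Schwarz therefore yields $|\partial\mathcal E|\lesssim\tau\sqrt\varepsilon\,\|u\|_w$.

By (8) and the implicit function theorem, the derivative of $s(w)$ in direction $u$ is $\lesssim\tau^2\|u\|_w/\sqrt\varepsilon$ in absolute value. The derivative of $R$ is thus at most $L\|u\|_w$ in absolute value on the open set $\{s(w)>0\}$.

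*Step 4: integration.* Outside that open set, $R$ is constant. It is also continuous at every point $w$ with $s(w)=0$. Indeed, (1) gives $\mathcal E(s,w)<\varepsilon$ for every $s>0$ there, so $s(w')\to0$ as $w'\to w$. Integrating along $[w_0,\hat w]$ and applying Cauchy–Schwarz proves the last claim. ∎

**Lemma B.4 (One-sided bound).** We have $J+\xi\ge-A\sqrt{J\,V(\hat w)}$.

*Proof.* We first show that $\|\theta\|^2_{r\theta}\le4\max(1,\nu)\,v(\theta)$ for all $r\ge1$. If $(r-1)\sqrt{v(\theta)}\le1/2$, this follows from (S2). Otherwise $r>1/(2\sqrt{v(\theta)})$, and $\|\theta\|_{r\theta}^2\le\nu/r^2\le4\nu v(\theta)$.

Since $\Theta$ is a cone and $\langle\nabla D(\hat w),\hat w\rangle=J+\xi$, Taylor's formula gives, for every $t\ge0$,
$$
0\le D((1+t)\hat w)\le J+t(J+\xi)+2\max(1,\nu)\,t^2V(\hat w).
$$
Optimizing over $t$ completes the proof. ∎

*Proof of Theorem 4.1(i).* Write $R=R(\hat w)$, $R_0=R(w_0)$, $j=\sqrt J$ and $\chi=|\xi|/R_0$. Lemma B.3 gives $\mathbb E\chi^2\lesssim1/N$. Define
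$$
\varphi(t)=\frac{t^2}{R_0+t},\qquad \Gamma=\frac{J+\xi}R-\frac\xi{R_0}.
$$
The function $\varphi$ is increasing, and $\varphi(\lambda t)/\varphi(t)$ lies between $\lambda$ and $\lambda^2$ for all $\lambda,t>0$. By (5),
$$
D(w^\star)-D(\hat w)=B-\sqrt\varepsilon\,\Gamma-\sqrt\varepsilon\,\xi/R_0,
$$
and the last term has mean zero.

We claim that
$$
\Gamma\ge A^{-1}\varphi(j)-A\varphi(\chi).\tag{9}
$$
Lemma B.3 gives $\Gamma\ge j(j-L\chi)/R$. There are three cases.

- If $j\ge2L\chi$, then $\Gamma\ge j^2/(2(R_0+Lj))\gtrsim\varphi(j)$.
- If $j<2L\chi$ and $R_0\ge4L^2\chi$, then $R\ge R_0/2$. Hence $-\Gamma\le4L^2\chi^2/R_0\lesssim\varphi(\chi)$.
- If $j<2L\chi$ and $R_0<4L^2\chi$, then $\chi\lesssim\varphi(\chi)$. Lemma B.4 and $\sqrt{V(\hat w)}\lesssim R$ give $-\Gamma\lesssim j+\chi\lesssim\varphi(\chi)$.

In the last two cases $\varphi(j)\lesssim\varphi(\chi)$, so (9) holds in all three.

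Next, $1+j+R_0\le(1+R)(1+(L+1)j)$. Therefore
$$
B\lesssim\frac\varepsilon{1+R}\lesssim\varepsilon\,\frac{1+j}{1+j+R_0}\lesssim\varepsilon\big(\varphi(1)+\varphi(j)\big).
$$
Since $\varepsilon\le\kappa$, the term $\varepsilon\varphi(j)$ can be absorbed when $\kappa$ is small. After enlarging $A$, we have
$$
B-\sqrt\varepsilon\,\Gamma\le\sqrt\varepsilon\,\big(-A^{-1}\varphi(j)+A\varphi(\chi)+A\sqrt\varepsilon\,\varphi(1)\big).
$$

We compare each term with $\varphi(t_0)$, where $t_0=\sqrt{d/N}\le\sqrt p$. Lemma B.1 gives $\mathbb E\varphi(j)\gtrsim\varphi(t_0)$. The scaling property of $\varphi$ gives
$$
\mathbb E\varphi(\chi)\le\varphi(t_0)\,\mathbb E\Big[\frac\chi{t_0}+\frac{\chi^2}{t_0^2}\Big]\lesssim\frac{\varphi(t_0)}{\sqrt d},\qquad \varphi(1)\lesssim\frac Nd\,\varphi(t_0).
$$
Enlarging $A$ once more, we conclude that
$$
\mathbb E[D(w^\star)-D(\hat w)]\le\sqrt\varepsilon\,\varphi(t_0)\Big(-\frac1A+\frac A{\sqrt d}+\frac{AN\sqrt\varepsilon}d\Big).
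$$
The bracket does not depend on $w_0$. It is negative when $d\ge d_0$ and $\varepsilon\le\kappa d^2/N^2$, for suitable $d_0$ and $\kappa$. ∎

### B.3 Unbounded varentropy

*Proof of Theorem 4.1(ii).* Fix the design and $\varepsilon$. We consider weights $w_0=\iota\theta^\top$, for which $\theta_{0c}=\theta$ in every cell. Write $\mathbb E_\theta$ for the corresponding expectation, and put $\sigma=\sqrt{v(\theta)}$.

*Step 1: behavior for large $\sigma$.* Fix $m\geq1$, assume $\sigma\ge2m$, and work on the event $M\le m$. In this step, constants may depend on $m$ and $\varepsilon$.

Let $\vartheta$ lie on one of the segments $[\theta,\hat\theta_c]$. By (S1), the norms $\|\cdot\|_\vartheta$ and $\|\cdot\|_\theta$ agree within a factor $e^m$. Also $\|\vartheta-\theta\|_\theta\le m$. Hence $\sqrt{v(\vartheta)}\asymp\sigma$. By (4),
$$
\mathcal E(s,\hat w)\ge\min_c\gamma_-\big((1-s)\sqrt{v(\hat\theta_c)}\big),
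$$
so $\delta\lesssim1/\sigma$.

For the reverse inequality, suppose that $(1-s)\sigma$ is below a small constant. Then (S2) applies on each segment $[s\vartheta,\vartheta]$, and $k_c\lesssim(1-s)^2\sigma^2$. The function $\vartheta\mapsto\Psi(s\vartheta)/s-\Psi(\vartheta)$ has gradient $\nabla\Psi(s\vartheta)-\nabla\Psi(\vartheta)$. Integrating this gradient along the segments $[\theta,\hat\theta_c]$ shows that the $g_c$ differ from one another by $O((1-s)\sigma)$. Thus $\mathcal E(s,\hat w)\lesssim(1-s)\sigma$, which is below $\varepsilon$ if the constant is small enough. It follows that $\delta\gtrsim1/\sigma$, and (4) gives
$$
B\ge\min_c\gamma_+\big(\delta\sqrt{v(\hat\theta_c)}\big)\gtrsim1 .
$$

By Lemma B.2, $\mathbb P(M>m)\to0$ as $m\to\infty$, uniformly in $\theta$, and $\mathbb E_\theta J^2$ is bounded. Since $\delta\le1$, along any sequence with $v(\theta)\to\infty$ we have
$$
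\mathbb E_\theta\delta\to0,\qquad \mathbb E_\theta[\delta J]\to0,\qquad \liminf\mathbb E_\theta B>0.\tag{10}
$$

*Step 2: choosing the parameter.* It remains to control $\mathbb E_\theta[\delta\xi]$. Take $\theta_l$ with $v(\theta_l)\to\infty$. For $r\in(0,1]$, let $\mu_l(r)=\mathbb E_{r\theta_l}\delta>0$. Differentiating the likelihood gives
$$
r\mu_l'(r)=N\,\mathbb E_{r\theta_l}[\delta\xi].
$$
Put $\tau_l=\sqrt{\mu_l(1)}$, which tends to zero by (10). By the mean value theorem there is $r_l\in(1-\tau_l,1)$ with
$$
\mu_l'(r_l)=\frac{\mu_l(1)-\mu_l(1-\tau_l)}{\tau_l}\le\tau_l .
$$
By (S3), $v(r_l\theta_l)^{-1/2}\le(v(\theta_l)^{-1/2}+\tau_l)/r_l\to0$. So (10) also applies along $r_l\theta_l$. At these parameters, (5) gives
$$
\mathbb E[D(w^\star)-D(\hat w)]\ge\mathbb EB-\mathbb E[\delta J]-\tau_l/N,
$$
which is positive for large $l$. The risk of the MLE is finite by Lemma B.2, so the claim follows. ∎

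## C Proofs of Section 4.2

Let $I(\hat p,w)$ be the Hessian in $w$ of $\sum_c\hat p_c\Psi(w^\top x_c)$, and write $I=I(\pi,w_0)$.

**Lemma C.1 (Perturbations of the MLE).** Suppose that $w^\star=\hat w-t\,b(\hat p,\hat w)+O(t^2)$ uniformly on $\Omega_N$, where $b$ is smooth and $t=t_N\to0$. Then
$$
\Delta_N(w_0)=\frac{t^2}2\langle b,Ib\rangle-\frac tN\operatorname{div}_wb+o\Big(t^2+\frac tN\Big),
$$
where $b$ and its divergence are evaluated at $(\pi,w_0)$.

*Proof.* With $S$ as in Appendix B.1, the vector $z=(\hat p-\pi,S)$ is an average of centered i.i.d. vectors with exponential moments. The MLE is a smooth function of $z$ near $0$, and it equals $w_0$ whenever $S=0$. Taylor's formula gives
$$
D(w^\star)-D(\hat w)=-t\,\Phi(z)+\frac{t^2}2\langle b,Ib\rangle+O(t^2|z|+t^3),
$$
where $\Phi(z)=\langle\nabla D(\hat w),b(\hat p,\hat w)\rangle$.

Expand $\Phi$ to second order at $0$. The linear term has exponentially small mean on $\Omega_N$, and the cubic remainder contributes $O(N^{-3/2})$. There is no quadratic term in $\hat p-\pi$ alone, because $\Phi$ vanishes when $S=0$. The mixed terms have mean zero, because $S$ is centered given the covariates.

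When $\hat p=\pi$, we have $\nabla D(\hat w)=S$ and $\hat w-w_0=I^{-1}S+O(|S|^2)$. The remaining quadratic term is therefore $\langle S,(\nabla_wb)I^{-1}S\rangle$. Since $\mathrm{Cov}(S)=I/N$, its mean is $N^{-1}\operatorname{div}_wb$. ∎

*Proof of Proposition 4.2.* By (1), $\mathcal E(s,w)=\frac12(1-s)^2\omega(1,w)+O((1-s)^3)$, uniformly for $(\hat p,w)$ near $(\pi,w_0)$. Moreover $\omega(1,w)>0$ there. Lemma C.1 thus applies with $t=\sqrt{2\varepsilon}$ and $b=w/\sqrt{\omega(1,w)}$. For this field, $\langle b,Ib\rangle=V/\omega$ and $\operatorname{div}b=(d-\dot\omega/(2\omega))/\sqrt\omega$. ∎

*Proof of Theorem 4.3.* (i) Let $\theta=w_0^\top X$ and $Z=\langle\theta,T(Y)-\nabla\Psi(\theta)\rangle$. Put $\psi(r)=\Psi(r\theta)$, which is finite for all $r>0$ because $\Theta$ is a cone. For every $t\ge0$,
$$
\log\mathbb E[e^{tZ}\mid X]=\psi(1+t)-\psi(1)-t\psi'(1)\le t\int_1^\infty\frac\nu{r^2}\,dr=\nu t .
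$$
Hence $Z\le\nu$ almost surely.

We have $\omega=\mathrm{Var}(\ell)$, where $\ell=\ell(X,Y,w_0)$. Along $r\mapsto rw_0$, the derivative of the log-density is $Z$ and the derivative of $\ell$ is $-Z$. Therefore
$$
\dot\omega=-2\,\mathrm{Cov}(\ell,Z)+\mathbb E[(\ell-\mathbb E\ell)^2Z]\le2V+\nu\omega\le(2+\nu)\,\omega .
$$
Also $V/\sqrt\omega\le\sqrt V\le\sqrt\nu$. Substituting both bounds in (2) gives
$$
\lim N^2\Delta_N(w_0)\le-\sqrt{\frac{2a}\omega}\,\Big(d-1-\frac\nu2-\sqrt{\frac{a\nu}2}\Big).\tag{11}
$$

(ii) Fix $\theta\in\Theta\setminus\{0\}$ and consider $w_0=r\,\iota\theta^\top$ for $r\in(0,1]$. Along this ray, $\omega=V=v(r\theta)$. With $y(r)=v(r\theta)^{-1/2}$, formula (2) becomes
$$
\lim N^2\Delta_N(w_0)=a-\sqrt{2a}\;r^{1-d}\,\big(r^dy(r)\big)' .
$$
If this limit is never positive, then $(r^dy)'\ge\sqrt{a/2}\,r^{d-1}$ on $(0,1]$. Since $y\ge0$, integration gives $y(1)\ge\sqrt{a/2}/d$. Thus $v(\theta)\le2d^2/a$ for every $\theta$, contrary to the hypothesis. ∎

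*Proof of Proposition 4.4.* Put $t=\sqrt{2a_N/N}$. Then $\rho_c=t^2/(2\hat p_c)$, $\varepsilon=O(t^2)$, and $Nt\ge t_0$ eventually for some $t_0>0$. Choose $u$ with $u^\top x_c\neq0$ for all nonzero $x_c$. We will take $w_0=\pm ru$ with $r>0$ small.

On $\Omega_N$, Pinsker's inequality gives $q=\hat p+O(t)$ throughout the ambiguity set. The admissible conditional means in cell $c$ form an interval with endpoints
$$
\Psi'(\hat\theta_c)\pm t\sqrt{\Psi''(\hat\theta_c)/\hat p_c}+O(t^2).
$$
The robust objective is convex and is locally within $O(t)$ of the nominal one, so $w^\star-\hat w\to0$ uniformly. Near $\hat w$, the adversary selects in each cell with $x_c\neq0$ the endpoint determined by the sign of $w_0^\top x_c$. By Danskin's theorem, there is an admissible $q$ such that
$$
\sum_cq_c\Big(\Psi'(w^{\star\top}x_c)-\Psi'(\hat\theta_c)+t\,\mathrm{sign}(w_0^\top x_c)\sqrt{\Psi''(\hat\theta_c)/\hat p_c}\Big)x_c=O(t^2).
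$$
This first gives $w^\star-\hat w=O(t)$. Replacing $q$ by $\hat p$ then gives $w^\star=\hat w\mp t\,b(\hat p,\hat w)+O(t^2)$ for $w_0=\pm ru$, where
$$
b(\hat p,w)=I(\hat p,w)^{-1}\sum_c\mathrm{sign}(u^\top x_c)\sqrt{\hat p_c\,\Psi''(w^\top x_c)}\;x_c .
$$
This field is smooth at $w=0$. It does not vanish there, since $\langle u,I(\pi,0)\,b(\pi,0)\rangle>0$.

Choose the sign so that $\pm\operatorname{div}b(\pi,0)\le0$. By continuity, $\pm\operatorname{div}b\le\frac14t_0\langle b,Ib\rangle$ at $w_0=\pm ru$ for small $r$. Lemma C.1 now gives
$$
\Delta_N(w_0)\ge\tfrac14t^2\langle b,Ib\rangle-o(t^2),
$$
and the claim follows from $Nt\ge t_0$. ∎

## References

[1] V. A. Nguyen, X. Zhang, J. Blanchet and A. Georghiou. Distributionally robust parametric maximum likelihood estimation. *NeurIPS*, 2020. arXiv:2010.05321.

[2] E. Anderson and A. Philpott. Improving sample average approximation using distributional robustness. *INFORMS J. Optim.*, 2022.

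[3] J. Gotoh, M. J. Kim and A. E. B. Lim. A data-driven approach to beating SAA out-of-sample. arXiv:2105.12342.

[4] H. Lam. On the impossibility of statistically improving empirical optimization: a second-order stochastic dominance perspective. Preprint, 2021.

[5] H. Lam and T. Wang. Achieving first-order statistical improvements in data-driven optimization: from no-free-lunch to amplified decision perturbation. arXiv:2608.04312.

[6] N. Koumpis and D. Kalogerias. A distributionally robust estimator that dominates the empirical average. arXiv:2402.10418.

[7] W. James and C. Stein. Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.*, 1961.

[8] H. M. Hudson. A natural identity for exponential families with applications in multiparameter estimation. *Ann. Statist.*, 1978.

[9] J. Berger. Improving on inadmissible estimators in continuous exponential families with applications to simultaneous estimation of gamma scale parameters. *Ann. Statist.*, 1980.

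[10] J. K. Ghosh and B. K. Sinha. A necessary and sufficient condition for second order admissibility with applications to Berkson's bioassay problem. *Ann. Statist.*, 1981.

[11] J. B. Copas. Regression, prediction and shrinkage. *J. Roy. Statist. Soc. B*, 1983.

[12] C. Guo, G. Pleiss, Y. Sun and K. Q. Weinberger. On calibration of modern neural networks. *ICML*, 2017.

[13] Y. Bai, S. Mei, H. Wang and C. Xiong. Don't just blame over-parametrization for over-confidence. *ICML*, 2021.

[14] P. D. Grünwald and A. P. Dawid. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Ann. Statist.*, 2004.

[15] P.-A. Mattei and B. Loureiro. The well-tempered classifier: some elementary properties of temperature scaling. arXiv:2602.14862.

[16] R. G. Gallager. Source coding with side information and universal coding. MIT technical report, 1976.

[17] S. Bubeck and R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. arXiv:1412.1587.

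[18] Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[19] J. D. Vaaler. A geometric inequality with applications to linear forms. *Pacific J. Math.*, 1979.

[20] B. Klartag and J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.*, 2025.

[21] A. K. H. Kim and R. J. Samworth. Global rates of convergence in log-concave density estimation. *Ann. Statist.*, 2016.

[22] A. Giannopoulos and N. Tziotziou. Moments of the Cramér transform of log-concave probability measures. Preprint, 2025.

[23] M. Fradelizi, M. Madiman and L. Wang. Optimal concentration of information content for log-concave densities. *High Dimensional Probability VII*, 2016.

[24] D. Reeb and M. M. Wolf. Tight bound on relative entropy by entropy difference. *IEEE Trans. Inform. Theory*, 2015.
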